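# How many observation branches does POMCPOW need?

Claude

*Autonomous unpublished manuscript*

## Abstract

POMCPOW was designed to keep the beliefs in a search tree from collapsing to one particle. Its authors suggested that progressive widening might be replaced by a small fixed number $k$ of observation branches. This paper asks how small $k$ can be before the collapse returns. For mixing POMDPs with a hidden static parameter, a belief holding $N$ particles has mean squared error $O(1/N)$, uniformly in depth, if and only if $k\ge5$. The upper bound holds for the unmodified algorithm, and also under progressive widening with any positive exponent. At the worst depth, $N$ particles are worth $\Theta(N/\sqrt{\ln N})$ independent samples when $k=4$, about $N^{0.348}$ when $k=3$, and asymptotically one when $k\le2$. As a consequence, on a corridor of length $D$, POMCPOW reports the QMDP value of not gathering information for $e^{(1+o(1))D}$ simulations, whatever its hyperparameters.

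## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent that must act on incomplete evidence about its state. To decide whether information is worth its cost, a planner must evaluate the future in which the agent goes without it. The planner's beliefs must therefore stay uncertain about facts that have not been observed.

Large POMDPs are usually solved online by tree search with particle beliefs, as in POMCP (Silver and Veness 2010). Sunberg and Kochenderfer (2018) showed that, with continuous observations, each such belief contains a single particle. The planner then behaves like QMDP (Littman, Cassandra, and Kaelbling 1995), which assigns no value to information. Their algorithm POMCPOW adds a weighted particle to a belief on every visit. In their discussion of hyperparameters, they report good results with a widening constant between 2 and 8 and a very small exponent, and suggest that a fixed number of branches may suffice.

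Many particles, however, can be copies of one sample, and two effects compete to determine whether they are. POMCPOW resamples from everything a node has ever received, so early particles have many more descendants than late ones. Branching works against this, because a parent with $k$ children holds about $k$ times as many particles as each child. We show that the balance changes twice. Beliefs collapse when $k<e$, and they retain the Monte Carlo rate only when $k>4$.

Section 2 reviews earlier work and Section 3 describes the model and the algorithm. Section 4 states the results on beliefs, and Section 5 shows their effect on a decision. The proofs are in the appendices.

## 2 Prior Work

Lim, Tomlin, and Sunberg (2020) and Lim et al. (2023) prove guarantees for planners that propagate a fixed set of independent particles. Benchetrit et al. (2025) study a variant of POMCPOW and give lower bounds on the number of particles at each node. Kong and Indelman (2026) obtain finite-time bounds at a fixed horizon for a variant with different routing, sampling, and exploration rules. These results do not determine how much the particles of a deep POMCPOW node are worth.

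Without branching, the beliefs along a path essentially form an interacting Markov chain Monte Carlo sampler. Del Moral and Doucet (2010) prove that such samplers converge at some polynomial rate uniformly over levels, provided the underlying flow forgets its initial condition. Bercu, Del Moral, and Doucet (2012) prove a central limit theorem at a fixed level, in which the variance introduced $r$ levels earlier is multiplied by $\binom{2r}{r}$. That coefficient is the source of the number 4 below. Atchadé (2010) also warns of variance inflation in related samplers. Our setting has a parameter that is never forgotten, and depth and sample size grow together.

Several tools are borrowed. Lemma 1 adapts the comparison argument of Del Moral and Doucet, using the Hilbert metric as in Le Gland and Oudjane (2004). Tracing lineages conditionally on particle locations is standard for ordinary particle filters (Koskela et al. 2024). Representing ancestors by products of uniform variables is standard for random recursive trees (Devroye, Fawzi, and Fraiman 2012). To our knowledge, the branching thresholds, the rates, and the consequence for planning are new.

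## 3 Background

### 3.1 POMDPs with a Hidden Parameter

**Definition 1.** A *mixing POMDP with a hidden parameter* has finitely many actions and states $(x,\xi)$ in a standard Borel space. For some $\varepsilon\in(0,1)$:

1. The parameter $\xi$ never changes.
2. The component $x$ moves with a density $f_a(x,x')\in[\varepsilon,1/\varepsilon]$ relative to a probability measure $\nu$.
3. Observations have a density $\mathcal Z(o\mid a,x')$ relative to an atomless measure, and $\mathcal Z(o\mid a,x')\ge\varepsilon\,\mathcal Z(o\mid a,x'')$ for all $o,a,x',x''$.

The rewards and the root belief $b$ are arbitrary.

The parameter represents a fact that the agent has not paid to observe, such as the quality of an unexamined rock.

### 3.2 POMCPOW

Each simulation starts from a fresh sample of $b$. At a history $h$, it chooses an action $a$ by the UCB rule and simulates a new state and observation.

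If the action node has at most $k_oN(ha)^{\alpha_o}$ children, where $N(ha)$ counts its visits, the simulated observation is used. Otherwise an existing child is chosen at random, uniformly when observations are continuous. Here $k_o>0$ and $\alpha_o\ge0$.

The new state is appended to the child, weighted by the likelihood of the child's observation. At a new child the simulation ends with a rollout. At an existing child it continues from a state **redrawn by weight from all of that child's particles**.

Throughout, let
$$k=\lfloor k_o\rfloor+1 .$$
This is the eventual number of children when $\alpha_o=0$.

We identify a node by its *address*, the sequence of actions and birth ranks of children that leads to it. For a node at depth $d$, let $b_d^N$ be the normalized weighted belief formed by its first $N$ particles. Let $b_d$ be the exact posterior given its history. The depth limit of the search is always at least $d$. Suprema over $N$ include only particles that are eventually created, and an empty supremum is zero.

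## 4 Beliefs in the Search Tree

For $k\ge3$, let $\lambda_k$ be the unique root in $(0,1)$ of
$$k^{\lambda}(1-\lambda)=1 .$$
Then $\lambda_3\approx0.174$, $\lambda_4=1/2$, and $\lambda_k>1/2$ for $k\ge5$.

### 4.1 Five Branches Suffice

**Theorem 1 (Accuracy at every depth).** *Run POMCPOW on a mixing POMDP with a hidden parameter. Let $\rho=1/2$ if $k\ge5$ or $\alpha_o>0$. If $\alpha_o=0$ and $k\in\{3,4\}$, let $0<\rho<\lambda_k$. There is a constant $C=C(\varepsilon,k_o,\alpha_o,\rho)$ such that, for every address of every depth $d$, every measurable $u(x,\xi)$ with $|u|\le1$, and every $n\ge1$,*
$$\mathbb E\sup_{N\ge n}\big|b_d^N(u)-b_d(u)\big|^2\le C\,n^{-2\rho}.$$

The proof uses only one property of UCB: it does not look at the state being simulated. The theorem therefore covers other action rules with this property.

### 4.2 Four Do Not

For the converse, suppose that $\alpha_o=0$ and that one action is available at each depth. Under $b$, let $\xi$ be a fair sign independent of $x$. The exact posterior mean of $\xi$ is then zero at every node.

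**Definition 2 (Effective size).** Along a fixed infinite address, let
$$\kappa(d,N)=\mathbb E\big[b_d^N(\xi)^2\big].$$
The *effective size* of the belief is $1/\kappa(d,N)$.

For $N$ independent, equally weighted particles, the effective size is $N$. In general, let $\pi_i$ be the share of the weight that descends from root sample $i$. The signs are independent of the genealogy, so
$$\kappa(d,N)=\mathbb E\sum_i\pi_i^2. \tag{1}$$
Thus $\kappa\to1$ means that a single root sample carries almost all the weight.

**Theorem 2 (Dependence on the number of branches).** *For every model as above, the following hold as $N\to\infty$.*

1. *Let $k\le2$ and $\mu=1-\ln k$. If $d=d(N)$ satisfies*
$$\frac{\mu d-\ln N}{\sqrt{(\ln N)/\mu}}\to z\in[-\infty,\infty],$$
*then $\kappa(d,N)\to\Phi(z)^2$, where $\Phi$ is the standard normal distribution function.*
2. *If $k=3$, then $\sup_d\kappa(d,N)=N^{-2\lambda_3+o(1)}$.*
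3. *If $k=4$, then $\sup_d\kappa(d,N)=\Theta(\sqrt{\ln N}/N)$.*
4. *If $k\ge5$, then $\sup_d\kappa(d,N)=\Theta(1/N)$.*

The proof is in Appendix B, and the idea is as follows. The $j$th particle of a node arrives when the node above holds about $kj$ particles. Its parent therefore has index about $kjU$, with $U$ uniform on $(0,1)$. The logarithm of the index performs a random walk with drift $\ln k-1$. When $k<e$, lineages are driven toward the first few particles, where they merge.

When $k>e$, lineages drift toward large indices, but two of them can still meet. In the idealized walk, the expected number of meetings is
$$\frac1N\sum_{r<d}\binom{2r}{r}k^{-r},$$
and this series converges exactly when $k>4$.

After $n$ simulations, a node at depth $d$ has roughly $nk^{-d}$ particles. The collapse in part 1 thus occurs near depth $\ln n$ for both $k=1$ and $k=2$.

### 4.3 Scope

The theorems concern the belief at a node, given that node's history. A fixed cap also leaves an error in the value estimates, because only $k$ observations are sampled. That separate error is not addressed here.

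The losses for $k=3$ and $k=4$ are asymptotic and may require very large budgets to observe. A single branch, on the other hand, arises under any hyperparameters whenever an action returns a constant observation. The next section treats this case.

## 5 The Corridor Problem

A fair sign $\xi$ is hidden. At the root, the agent may *look*, which costs $1/4$ and reveals $\xi$. It may instead *skip*, which is free and returns a constant observation. It then makes $D-1$ forced moves with constant observations and no reward. Finally it guesses $\xi$ and earns 1 if it is right. There is no discounting.

Looking is optimal, with value $3/4$ against $1/2$. The QMDP value of skipping is 1. Let $\hat Q_m$ be POMCPOW's estimate for *skip* after $m$ simulations through that action, with depth limit $D+1$.

**Theorem 3 (Time to leave the QMDP value).** *Fix $\delta\in(0,1)$, the widening parameters, and the exploration constant. As $D\to\infty$:*

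1. *$\hat Q_m\to1$ in probability, uniformly over $D^2\le m\le e^{(1-\delta)D}$. If rollouts use the optimal state-based policy, then with probability tending to one POMCPOW chooses to skip for every budget $2\le n\le e^{(1-\delta)D}$.*
2. *If $m\ge e^{(1+\delta)D}$, then $\hat Q_m\to1/2$ in probability.*

POMCP passes each fresh root sample down the tree without resampling. With the same rollouts, its estimate tends to $1/2$ as soon as $m/D\to\infty$. The exponential delay is therefore caused by resampling.

## 6 Conclusion

Progressive widening has a second function in POMCPOW besides adding observations: it protects deep beliefs from domination by the earliest samples. A fixed cap gives the same depth-uniform rate exactly when it allows at least five children, that is, when $k_o\ge4$. All the POMCPOW settings tabulated by Sunberg and Kochenderfer satisfy this inequality. No setting protects a long sequence of constant observations.

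The subpolynomial factor for $k=3$ remains undetermined. It is also open how the thresholds change when observations gradually reveal the parameter.

## Appendix A: Proof of Theorem 1

Positive constants $C,c$ may change from line to line. They never depend on the depth, the address, the particle counts, or the moment order $q$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Fix an address and call its node at depth $l$ *level $l$*. We use the following notation.

- $K_l$ is the state transition kernel into level $l$, and $f_l$ is its density in $x$.
- $g_l(x)\in[\varepsilon,1/\varepsilon]$ is the likelihood of that level's observation, divided by its value at a fixed reference state.
- $X_{l,j}=(x_{l,j},\xi_{l,j})$ is particle $j$, and $\eta_l^m=\frac1m\sum_{j\le m}\delta_{x_{l,j}}$.
- For $l\ge2$, $T_l(j)$ is the size of level $l-1$ when the parent of particle $j$ was drawn. It is increasing in $j$ and at least $j$. For $l=1$, read $b_0^{T_1(j)}$ as $b$.
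- $p_l$ is the exact density of $x$ at level $l$ before its observation.

Identify densities with measures and put
$$\Psi_l(\eta)(y)=\frac{\eta\big(g_{l-1}f_l(\cdot,y)\big)}{\eta(g_{l-1})},\qquad p_l^j=\Psi_l\big(\eta_{l-1}^{T_l(j)}\big),\qquad p_1^j=p_1 .$$
Then $p_l=\Psi_l(p_{l-1})$.

The action, the widening test, and the choice of an existing child do not use the simulated state. A widening step creates a new child almost surely. We may therefore reveal the destination of a particle before drawing it. For $j\ge2$, the function $g_l$ is known at that time, and $X_{l,j}$ has conditional law $b_{l-1}^{T_l(j)}K_l$.

Define
$$M_l^m(v)=\frac1m\sum_{j\le m}\Big[(g_lv)(X_{l,j})-b_{l-1}^{T_l(j)}K_l(g_lv)\Big],\qquad M_l^*(n,v)=\sup_{m\ge n}|M_l^m(v)|.$$
For deterministic bounded $v$, the summands are bounded, and all but the first are martingale differences. Set them to zero for particles that never arrive. Azuma's maximal inequality on the blocks $[2^in,2^{i+1}n]$ gives
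$$\|M_l^*(n,v)\|_q\le C\sup|v|\sqrt{q/n}\qquad(q\ge2). \tag{2}$$

**Lemma 1.** *For all widening parameters, there is $\beta_0\in(0,1/4]$ such that, for deterministic $v(x)$ with $|v|\le1$ and all $q\ge2$,*
$$\Big\|\sup_{m\ge n}\big|(\eta_l^m-p_l)(g_lv)\big|\Big\|_q\le C\sqrt q\,n^{-\beta_0}.$$

*Proof.* Fix $r\ge0$ and let $t_0=\max(1,l-r)$. Remove the sampling noise after level $t_0$ by defining
$$\bar p_{t_0}^j=p_{t_0}^j,\qquad \bar p_t^j=\Psi_t\Big(\frac1{T_t(j)}\sum_{i\le T_t(j)}\bar p_{t-1}^i\Big).$$

Consider Hilbert's metric $\ln\sup(p/p')+\ln\sup(p'/p)$. Its balls are convex, and multiplication by $g_t$ preserves it. A kernel with values in $[\varepsilon,1/\varepsilon]$ contracts it by the factor $(1-\varepsilon^2)/(1+\varepsilon^2)$ (Birkhoff 1957). The distance from $p_{t_0}^j$ to $p_{t_0}$ is at most $4\ln(1/\varepsilon)$, and is zero if $t_0=1$. Hence
$$\int|\bar p_l^j-p_l|\,d\nu\le Ce^{-cr}\quad\text{for all }j.$$

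Let $\Delta_t(n)=\sup_{j\ge n}\int|p_t^j-\bar p_t^j|\,d\nu$. For probability measures $\eta,\eta'$,
$$\int|\Psi_t\eta-\Psi_t\eta'|\,d\nu\le C\int\big|(\eta-\eta')(g_{t-1}f_t(\cdot,y))\big|\,\nu(dy).$$
Running averages of a nonincreasing sequence are nonincreasing, and $T_t(j)\ge j$. Therefore
$$\Delta_t(n)\le C\int M_{t-1}^*(n,f_t(\cdot,y))\,\nu(dy)+\frac Cn\sum_{i\le n}\Delta_{t-1}(i).$$
Since $\Delta_{t_0}=0$, induction and (2) give $\|\Delta_l(n)\|_q\le B^r\sqrt{q/n}$ for a constant $B>1$. Choosing $r=\lfloor\ln n/(4\ln B)\rfloor$ yields
$$\Big\|\sup_{j\ge n}\int|p_l^j-p_l|\,d\nu\Big\|_q\le C\sqrt q\,n^{-\beta_0}.$$

Finally,
$$(\eta_l^m-p_l)(g_lv)=M_l^m(v)+\frac1m\sum_{j\le m}(p_l^j-p_l)(g_lv).$$
Apply (2) and the fact about running averages once more. ∎

*Proof of Theorem 1.* Work on the event that level $d$ is created, and set all errors to zero elsewhere. Let $z_l=p_l(g_l)$ and $Q_lv=K_l(g_lv)/z_l$, so that $b_{l-1}Q_l=b_l$. Define
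$$u_d=u-b_d(u),\qquad u_{l-1}=Q_lu_l .$$
Then $b_l(u_l)=0$ for every $l$, and
$$\frac{\eta_l^m(g_l)}{z_l}\,b_l^m(u_l)=\frac1m\sum_{j\le m}b_{l-1}^{T_l(j)}(u_{l-1})+\frac{M_l^m(u_l)}{z_l}. \tag{3}$$

*Step 1: the noise.* The function $u_l$ depends on later observations, so (2) does not apply directly. For $l\le d-2$, however,
$$u_l(x,\xi)=\iint f_{l+1}(x,y)\,W(y,y')\,\big[u(y',\xi)-b_d(u)\big]\,\nu(dy)\nu(dy')$$
for a random positive $W$. Each argument of $W$ enters through one transition density and one likelihood, so $\sup W\le\varepsilon^{-8}\inf W$. Also
$$\iint p_{l+1}(y)W(y,y')\,\nu(dy)\nu(dy')=b_lQ_{l+1}\cdots Q_d1=1.$$
Hence $W\le\varepsilon^{-8}$.

Thus $u_l$ is a mixture of deterministic bounded functions, with bounded random coefficients, against a fixed probability measure. The same is immediate for $l=d-1$ and $l=d$. Linearity of $M_l^m$, Minkowski's inequality, and (2) give
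$$|u_l|\le C,\qquad \|M_l^*(n,u_l)\|_2\le C/\sqrt n .$$

*Step 2: the branching.* Suppose $\alpha_o=0$. The hypothesis gives $k^{-\rho}<1-\rho$. Choose $k'<k$ and $\delta>0$ with
$$\theta:=(1+\delta)\,\frac{(k')^{-\rho}}{1-\rho}<1.$$
Each draw at level $l-1$ delivers a particle other than the first to level $l$ with conditional probability at most $1/k$. By Azuma's inequality,
$$\mathbb P(T_l(j)<k'j)\le Ce^{-cj}. \tag{4}$$

If $\alpha_o>0$, take $k'=5$ and $\delta$ small enough that $\theta<1$. Choose $j_0$ with $k_oj_0^{\alpha_o}\ge6$. Once level $l$ has $j_0$ particles, the conditional probability above is at most $1/6$, so (4) again holds.

*Step 3: the recursion.* For real $n>0$, let $e_l(n)=\sup_{m\ge n}|b_l^m(u_l)|$, and let $e_0=0$. For integer $n$, (3) implies
$$
\begin{aligned}
e_l(n)\le{}&\frac{1+\delta}{n}\sum_{j\le n}e_{l-1}(k'j)+\frac Cn\sum_j\mathbf 1\{T_l(j)<k'j\}\\
&+CM_l^*(n,u_l)+C\,\mathbf 1\Big\{\exists m\ge n:\ \eta_l^m(g_l)<\frac{z_l}{1+\delta}\Big\}.
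\end{aligned}
$$
The first two terms are absent when $l=1$. The last three terms have $L^2$ norm at most $C/\sqrt n$. This follows respectively from (4), from Step 1, and from Lemma 1 with $q=2/\beta_0$ and Markov's inequality.

Now $\frac1n\sum_{j\le n}j^{-\rho}\le n^{-\rho}/(1-\rho)$. So a bound $\|e_{l-1}(n)\|_2\le An^{-\rho}$ for all $n>0$ implies
$$\|e_l(n)\|_2\le(\theta A+C)n^{-\rho}.$$
This extends to real $n$ because $e_l(n)=e_l(\lceil n\rceil)$. Induction with $A=C/(1-\theta)$ proves the theorem. ∎

## Appendix B: Proof of Theorem 2

### Lineages

With forced actions, deeper levels do not affect shallower ones. The infinite particle sequences can therefore be generated one level at a time. For $j\ge2$, $T_l(j)$ equals $k+1$ plus a sum of $j-1$ independent geometric variables of mean $k$.

Call the collection of all $x_{l,j}$, all observations, and all $T_l(j)$ the *environment*. Given the earlier levels and $T_l$, the pairs consisting of a parent and a new $x$ are independent across $j$. Later parts of the environment depend on these pairs only through the $x$ values. Given the environment, parents are therefore independent, and particle $j$ of level $l$ has parent $i\le T_l(j)$ with probability proportional to
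$$g_{l-1}(x_{l-1,i})\,f_l(x_{l-1,i},x_{l,j}). \tag{5}$$
Each such probability lies between $c/T_l(j)$ and $C/T_l(j)$.

Represent a draw from $b_d^N$ as the parent of a virtual particle at level $d+1$, with index $N/k$, pool size $T=N$, and $f\equiv1$. Its lineage is a Markov chain $J_0=N/k,J_1,\dots,J_d$, where $J_r$ is an index at level $d+1-r$.

Let $J'$ be an independent copy in the same environment. Two actual lineages move independently until they meet. By (1),
$$\kappa(d,N)=\mathbb P(J_r=J'_r\text{ for some }1\le r\le d).$$
Write $P$ and $E$ for probability and expectation given the environment. Then
$$P(J_{r+1}=J'_{r+1}\mid\text{past})\le C/\max(J_r,J'_r). \tag{6}$$

**Definition 3.** Let $\beta=\beta_0/8$. A particle with index $j$, whose parent index has distribution function $F$, is *good* if
$$\sup_{0<u<1}\big|F^{-1}(u)/(kj)-u\big|\le j^{-\beta}.$$
In particular, its pool size is at most $2kj$.

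**Lemma 2.** *A particle with index $j\ge1$, virtual or not, fails to be good with probability at most $Ce^{-j^\beta}$.*

*Proof.* Write $T=T_l(j)$ and $v=f_l(\cdot,x_{l,j})$. By (5),
$$F(m)=\frac mT\cdot\frac{\eta_{l-1}^m(g_{l-1}v)}{\eta_{l-1}^T(g_{l-1}v)} .$$
For fixed $v$, apply Lemma 1 with $n=\lceil\sqrt j\rceil$ and $q=cj^{\beta_0/2}$. Markov's inequality shows that the second ratio is $1+O(j^{-\beta_0/4})$ for all $m\ge\sqrt j$, except with probability $C\exp(-cj^{\beta_0/2})$. Given the earlier levels, $x_{l,j}$ has density at most $1/\varepsilon$. The same bound therefore holds for the random $v$.

For $m<\sqrt j$, both $F(m)$ and $m/T$ are $O(j^{-1/2})$. Finally, $|T-kj|\le j^{2/3}$ except with probability $C\exp(-cj^{1/3})$. Inverting $F$ proves the claim for large $j$, and the constant absorbs small $j$. ∎

The next lemma is a standard coupling estimate of the type used by Rosenthal (1995).

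**Lemma 3.** *Suppose that $V_r\ge0$ satisfies $E[V_{r+1}\mid\text{past}]\le\theta V_r+B$, with $0<\theta<1$ and $B>0$. Suppose that two chains meet at step $r+1$ with conditional probability at least $p>0$ whenever $V_r\le4B/(1-\theta)$. The probability of no meeting in $r$ steps is at most*
$$(1+V_0/B)\max\{(1+\theta)/2,\ 1-p/2\}^r .$$

*Proof.* Let $W_r=(V_r+2B/p)\mathbf 1\{\text{no meeting yet}\}$. Before meeting,
$$E[W_{r+1}\mid\text{past}]\le\tfrac{1+\theta}2V_r+\tfrac{2B}p\big(1-\tfrac p2\big).$$
For $V_r\le 4B/(1-\theta)$ this follows from the meeting probability. Otherwise it follows from $2B\le(1-\theta)V_r/2$. Iterate and apply Markov's inequality. ∎

Set $L=\ln N$, $H=\lceil(\ln L)^{2/\beta}\rceil$, and $H'=\exp(L^{1/4})$. Let $\mathcal G$ be the event that all particles of index at least $H$ are good at the levels $d+1-r$ with $0\le r<\min(d,L^2)$. By Lemma 2, $\mathbb P(\mathcal G)\to1$.

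Generate each step of $J$ as $F^{-1}(U_r)$ with independent uniform variables $U_r$, and put $S_r=\sum_{i\le r}\ln(kU_i)$. Suppose that $\mathcal G$ holds, that $r\le L^2$, that $U_1,\dots,U_r\ge L^{-10}$, and that $J_0,\dots,J_{r-1}\ge H'$. Then for large $N$,
$$|\ln(J_r/J_0)-S_r|\le 2L^{12}(H')^{-\beta}\le1. \tag{7}$$

### Proof of part 1

First suppose $z<\infty$, so that $d\le L^2$, and work on $\mathcal G$. Let $\sigma$ be the first $r$ with $J_r<H'$. By (7), with probability $1-o(1)$ and up to step $d$, it lies between the first passage times of $S$ below $-L+L^{1/4}\pm C$.

The steps of $S$ have mean $-\mu$ and variance 1. Both passage times are therefore asymptotically normal with mean $L/\mu$ and variance $L/\mu^3$ (Gut 2009). With $d'=d-\lceil L^{1/3}\rceil$, both $P(\sigma<d)$ and $P(\sigma\le d')$ tend to $\Phi(z)$.

By (6), the probability of meeting while either lineage has not yet fallen below $H'$ is at most $Cd/H'\to0$. Independence gives $\limsup\kappa\le\Phi(z)^2$.

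For the reverse inequality, choose $\rho\in(0,1)$ with $k^\rho<1+\rho$. This is possible because $\ln k<1$. At a good index $j\ge H$,
$$E[J_{r+1}^\rho\mid J_r=j]\le(kj)^\rho\,E(U+j^{-\beta})^\rho\le\theta j^\rho$$
for a fixed $\theta<1$. From $j<H$, the next index is at most $T_l(H)\le2kH$.

Lemma 3 thus applies to $V_r=J_r^\rho+(J'_r)^\rho$ with $B=2(2kH)^\rho$. We may take $p=c/H^2$, since both chains can choose particle 1. The drift inequality also gives
$$E[V_{d'};\ \sigma,\sigma'\le d']\le CH'.$$
The probability that $\sigma,\sigma'\le d'$ and the chains have not met by step $d$ is therefore at most
$$CH'\exp(-cL^{1/3}/H^2)\to0.$$
This proves the claim for $z<\infty$. For $z=\infty$, apply the same argument to initial segments of the lineages corresponding to arbitrarily large finite $z$. ∎

### Lower bounds in parts 2 and 3

Let $\lambda=\lambda_k\le1/2$. Under a new law $\tilde P$, let the $U_i$ be independent with density $(1-\lambda)u^{-\lambda}=(ku)^{-\lambda}$. On the first $r$ steps, $dP/d\tilde P=e^{\lambda S_r}$. Under $\tilde P$, the steps have finite variance and mean $-v$, where
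$$v=\frac1{1-\lambda}-\ln k>0.$$

Fix $\delta\in(0,1)$, take $d=\lfloor(1-\delta)L/v\rfloor$, and work on $\mathcal G$. For $1\le r\le d$, define
$$A_r=\big\{U_i\ge L^{-10}\text{ and }S_i\ge-(1-\delta/2)L\text{ for all }i\le r,\quad |S_r+vr|\le K\sqrt r\big\}.$$
A union bound and the inequalities of Kolmogorov and Chebyshev give $\tilde P(A_r)\ge1/2$ for a fixed large $K$ and all large $N$. On $A_r$, induction shows that (7) holds and that $J_i\ge N^{\delta/3}$ for all $i\le r$.

Split $A_r$ according to $y=\lfloor S_r\rfloor$, which takes at most $2K\sqrt r+2$ values. Let $a_y$ be the $\tilde P$-probability of the corresponding piece. That piece has $P$-probability at least $e^{\lambda y}a_y$, and on it $J_r\in[J_0e^{y-1},J_0e^{y+2}]$. This interval contains at most $CNe^y$ integers, and no integer lies in more than four such intervals.

Let $I_r$ indicate that $J_r=J'_r$ and that both chains have stayed at or above $N^{\delta/3}$. Two applications of Cauchy–Schwarz give
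$$EI_r\ge\frac cN\sum_ye^{-(1-2\lambda)y}a_y^2\ge\frac{c}{N\sqrt r}\exp\big((1-2\lambda)(vr-K\sqrt r)\big). \tag{8}$$

For $k=3$, take $r=d$. Then $\kappa(d,N)\ge N^{-1+(1-2\lambda)(1-\delta)-o(1)}$. Since $\delta$ is arbitrary, this is the required lower bound.

For $k=4$, let $Y=\sum_{r\le d}I_r$. By (8), $EY\ge c\sqrt L/N$. By (6), the expected number of further nonzero $I_r$ after the first is at most $CdN^{-\delta/3}\le1$. Hence
$$P(Y>0)\ge EY/2\ge c\sqrt L/N .$$
Averaging over $\mathcal G$ gives the lower bound. ∎

### Upper bound in part 3

Let $k=4$. At a good index $j$,
$$\big|F(t)-\min(1,t/(4j))\big|\le C\min(t/j,\ j^{-\beta}). \tag{9}$$
Put $\zeta=\beta/8$ and $\varphi(\rho)=4^{-\rho}/(1-\rho)$. Integrating (9) against $\rho t^{-\rho-1}dt$ gives, for $0<\rho\le3/4$,
$$E[J_{r+1}^{-\rho}\mid J_r=j]=\varphi(\rho)\,j^{-\rho}\big(1+O(j^{-2\zeta})\big).$$
Now $\varphi(1/4)<1=\varphi(1/2)<\varphi(1/2+\zeta)$. So there are constants $j_0$ and $\theta<1$ such that one step from a good $j\ge j_0$ has two effects:

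- It multiplies the mean of $j^{-1/4}$ by at most $\theta$.
- It decreases the mean of $j^{-1/2}-\frac12j^{-1/2-\zeta}$ by at least $cj^{-1/2-\zeta}$.

*Step 1: small indices.* Let $R=\lceil L/\ln(1/\theta)\rceil$. Let $G\ge j_0$ be the least integer such that, for every $r<d$, all particles of level $d+1-r$ with index at least $G_r=G\max(1,r/R)$ are good. Lemma 2 gives $\mathbb P(G>h)\le CRe^{-h^\beta/2}$, so
$$\mathbb EG\le C(\ln L)^{1/\beta}.$$

Let $\tau$ be the first $r<d$ with $J_r<G_r$, or $\infty$ if there is none. For $r<d$, put $w_r(\rho)=E[J_r^{-\rho};\tau>r]$. The two drift bounds yield
$$\sum_rw_r(\tfrac12+\zeta)+E[J_\tau^{-1/2};\tau<\infty]\le \frac C{\sqrt N}, \tag{10}$$
$$w_r(\tfrac14)\le\theta^r,\qquad P(\tau=r)\le G_r^{1/4}\theta^r. \tag{11}$$
Use (10) for $\tau\le R$ and (11) for $\tau>R$. This gives $P(\tau<\infty)\le C\sqrt{G/N}$.

For a finite measure $\omega$ on $(0,\infty)$, define
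$$\|\omega\|_*^2=\iint\frac{\omega(dy)\,\omega(dy')}{\max(y,y')}=\int_0^\infty\frac{\omega((0,t])^2}{t^2}\,dt .$$
Let $\omega_r$ be the law of $J_r$ restricted to $\{\tau>r\}$. Before a meeting, both, one, or neither of the chains has reached its stopping time. By (6),
$$P(\text{meeting})\le P(\tau<\infty)^2+C\,P(\tau<\infty)\sum_rw_r(1)+C\sum_r\|\omega_r\|_*^2 . \tag{12}$$
The first two terms are at most $CG/N$.

*Step 2: the remaining sum.* Write $\omega\preceq\omega'$ if $\omega((0,t])\le\omega'((0,t])$ for all $t$. Let $\mathcal H$ send mass at $y$ to the law of $4Uy$. Both $\mathcal H$ and $\|\cdot\|_*$ are monotone for this order.

A product of $m+1$ uniform variables has density $(\ln(1/u))^m/m!$, whose squared $L^2$ norm is $\binom{2m}m$. Conditioning on the first $m$ factors shows that this squared norm also equals $E[1/\max(\Pi,\Pi')]$, where $\Pi,\Pi'$ are independent products of $m$ uniform variables. Hence
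$$\|\mathcal H^m\delta_y\|_*^2=\binom{2m}m\frac{4^{-m}}y\le\frac1{y\sqrt{m+1}} .$$

Form $\chi_r$ from $\omega_r$ by moving the mass at $j$ to $j^{1-\beta}/4$ and multiplying it by $Cj^{-\beta}$. By (9), $\omega_{r+1}\preceq\mathcal H(\omega_r+\chi_r)$. Iteration and the triangle inequality give
$$\|\omega_r\|_*\le \frac{C(r+1)^{-1/4}}{\sqrt N}+C\sum_{t<r}(r-t)^{-1/4}\,w_t(\tfrac12+\tfrac\beta2).$$
Young's convolution inequality and (10) now give $\sum_{r\le R}\|\omega_r\|_*^2\le C\sqrt R/N$. For $r>R$, use $\|\omega_r\|_*\le w_r(1/2)\le\theta^r$ and $\theta^R\le1/N$.

Averaging (12) over the environment gives $\kappa(d,N)\le C\sqrt L/N$, uniformly in $d$. ∎

### Remaining bounds

Theorem 1 with $u=\xi$ gives the upper bounds in parts 2 and 4. At most $N$ of the $\pi_i$ are nonzero, so (1) gives $\kappa\ge1/N$. This completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

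Below *skip*, every action node has one child and all weights are equal, whatever the widening parameters. The particles evolve as in Theorem 2 with $k=1$ and uninformative observations. The first $D$ simulations build the corridor. Simulation $D+t$ makes the $t$th guess, against a state drawn from $t+1$ particles at depth $D$.

*Part 1.* The lineage of draw $t$ is the chain with $J_0=t$ and $J_{r+1}$ uniform on $\{1,\dots,J_r+1\}$. We can take $J_{r+1}\le J_rU+2$. For $0<\rho\le1$, this gives
$$E[J_{r+1}^\rho\mid J_r]\le \frac{J_r^\rho}{1+\rho}+2 .$$
Choose $\rho$ so small that $(1-\delta)\rho\le(1-\delta/2)\ln(1+\rho)$. For $t\le e^{(1-\delta)D}$, we then have $EJ_r^\rho\le C$ at $r=\lceil(1-\delta/2)D\rceil$.

Call a draw *exceptional* if its root ancestor differs from that of draw 1. Apply Lemma 3, with constant $B$ and $p$, over the remaining steps. Each draw with $t\le e^{(1-\delta)D}$ is exceptional with probability at most $Ce^{-cD}$. By Markov's inequality, with probability tending to one,
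$$\sum_{t\le e^{(1-\delta)D}}\frac{\mathbf 1\{\text{draw }t\text{ is exceptional}\}}t\le\frac1D .$$
On this event, at most $t/D$ of the first $t$ draws are exceptional, for every $t$ in the range.

Let $\xi^*$ be the sign of draw 1, and let $n_t$ count the guesses of $-\xi^*$ among the first $t$. Write $c_{\rm u}$ for the exploration constant. We claim that for large $D$,
$$n_t\le4t/D+16c_{\rm u}^2\ln t+1 .$$
This holds for $t\le2$, since each action is tried once.

Assume it holds at some $t\ge2$. If $t<D$, no exceptional draw has occurred, so the mean reward of guessing $\xi^*$ is 1. If $t\ge D$, the hypothesis gives $n_t\le t/2$, so that mean is at least $1-2/D$. Whenever $n_t>4t/D+16c_{\rm u}^2\ln t$, the UCB index of the other guess is at most
$$\frac{t}{Dn_t}+c_{\rm u}\sqrt{\frac{\ln t}{n_t}}<\frac12,$$
so that guess is not chosen. Otherwise $n_{t+1}\le n_t+1$ already satisfies the bound. This proves the claim.

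At most $n_t+t/D$ of the first $t$ guesses fail. Allowing a loss of 1 for each of the $D$ rollouts,
$$1-\hat Q_m\le\frac Dm+\frac5D+\frac{16c_{\rm u}^2\ln m+1}{m}.$$
This tends to zero uniformly over the stated range.

With optimal state-based rollouts, the term $D/m$ is absent and $\hat Q_m=1$ for $m\le D$. Thus $\hat Q_m>3/4$ for all $1\le m\le e^{(1-\delta)D}$. Every return through *look* is at most $3/4$, so POMCPOW chooses *skip*.

*Part 2.* Given the past and the current particles, guess $t$ is independent of the state drawn. Its conditional mean reward therefore differs from $1/2$ by $|b_D^{t+1}(\xi)|/2$. The centered rewards are bounded martingale differences, so
$$\mathbb E\big|\hat Q_m-\tfrac12\big|\le\frac Dm+\frac1{\sqrt m}+\frac1{2m}\sum_{t\le m}\sqrt{\kappa(D,t+1)} .$$
The terms with $t\le e^{(1+\delta/2)D}$ are a vanishing fraction of all terms. The others tend to zero uniformly, by part 1 of Theorem 2 with $z=-\infty$. ∎
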